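# Minimum Age of Information up to a Vanishing Error for Multi-Packet Updates in Large Non-Resonant Networks without Device Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**—Suppose that $K$ Internet of Things (IoT) devices send multi-packet status updates to one destination over $M$ unreliable channels. Each device has its own update size, link reliability, weight and arrival rate, and the scheduler may pause or restart any update. Minimizing the average age of information (AoI) is then a Markov decision process of size exponential in $K$, for which published policies carry at best constant-factor guarantees. In this paper, the minimum AoI per device is determined up to an additive error that tends to zero. The result holds as $K/M\to\infty$, when the parameters stay between positive constants and their empirical distribution converges. No two devices need be alike, and $M$ may equal one. Unless $M\to\infty$, a non-resonance condition is also required; it holds, for example, when all links are equally reliable. The minimum is the sum of a square-root-law term, a transmission delay term, and a noise term given by a convex filtering problem. It is attained asymptotically by a low-complexity policy that never pauses or discards a partly received update.

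**Index Terms**—Internet of Things, age of information, multi-packet updates, scheduling, second-order asymptotics.

## I. Introduction

A monitoring application is only as good as the freshness of the data at its destination. The *age of information* (AoI), the time since the generation of the newest delivered update, measures this freshness [2]. In an IoT system, many devices share a few noisy channels and one update often fills several packets. The scheduler must therefore decide whom to serve, and also whether a partly delivered update should be continued, paused or replaced.

For single-packet updates, the authors in [3] derive a square-root lower bound and constant-factor guarantees for several policies. The works in [4] and [5] study the asymptotic optimality of Whittle's index with finitely many device classes and a number of channels proportional to the number of devices. In [6], the AoI is approximated through the mean and variance of each delivery process, and a deficit rule divides the channel fluctuations among the devices in fixed proportions. Cyclic schedules for large systems are designed in [7]. For finite-horizon restless bandits, a Gaussian correction to the fluid relaxation is developed in [8].

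Zhou and Saad [1] formulate the multi-device problem with non-uniform sizes, noisy channels and restarts. They prove that the restart decision has a threshold structure, and they evaluate a decomposition heuristic by simulation. For one channel without restarts, the authors in [9] give a lower bound and policies within a constant factor of it, including a randomized policy with ratio below 3. The work in [10] proposes a Lagrange index heuristic for non-preemptive service and leaves its asymptotic optimality unproved. None of these works determines the optimum of a large network with non-uniform sizes.

The main contribution of this paper is to determine that optimum up to a vanishing additive error. For bounded parameters with a limiting distribution and $K/M\to\infty$, and under a non-resonance condition unless $M\to\infty$, the minimum weighted AoI per device is

$$\frac{K}{M}\cdot\frac{S_K^2}{2}+\beta_K+\frac{D}{M}+o(1).$$

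Here $S_K$ and $\beta_K$ are explicit averages of the parameters, and $D$ is the value of a convex quadratic problem. Under the same assumptions, three conclusions follow.

- Pausing, restarting and the update arrival rates affect the optimum only by $o(1)$.
- The optimum is attained asymptotically by a fixed timetable whose clocks are corrected by linear filters of the acknowledgments.
- On one noisy channel, cyclic schedules stay a positive constant above the optimum, unless all ideal update periods coincide in the limit.

The devices are not assumed to fall into classes, and the lower bound covers every causal policy. Its proof correlates the conservation of channel time with the channel noise. The square-root rule goes back to teletext scheduling [11], the grouping of similar periods is familiar from data broadcast [12], and our deficit rule builds on [6]. The regime in which $K/M$ stays bounded is not treated.

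Section II gives the model. Section III characterizes the minimum AoI, and Section IV presents the policy. Section V evaluates the noise term, and Section VI concludes. The longer proofs are in the appendices.

## II. System Model and Problem Formulation

### A. Monitoring Model

We use the model of [1], with weights and without a cap on the ages. Time is divided into slots $t=1,2,\dots$, and an update of device $k$ consists of $L_k\ge1$ packets.

At the beginning of each slot, a new update arrives at device $k$ with probability $\alpha_k$, independently of everything else, and overwrites the device's buffer. Sampling at will is the case $\alpha_k=1$. Every device has an arrival in slot 1.

The scheduler observes the arrivals and selects at most $M$ devices. Each selected device sends one packet, which is received with probability $\lambda_k$, independently of everything else. The outcome is reported at once.

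A selected device either *continues* its current update or *restarts* with the buffered one. A restart discards the packets already received. A device with no received packets always uses its newest update. A device that is not selected keeps its progress, so updates can be *paused*.

### B. Age of Information Model

The AoI of device $k$ at the destination starts from $A_k(1)=1$ and evolves as

$$A_k(t+1)=\begin{cases}t+1-g,&\text{if an update that arrived in slot } g \text{ is completed in slot } t,\\ A_k(t)+1,&\text{otherwise.}\end{cases}\tag{1}$$

### C. Problem Formulation

A policy $\pi$ is any causal, possibly randomized, rule for these decisions. Given weights $w_k>0$, let

$$J_T(\pi)=\frac1{KT}\sum_{t=1}^T\sum_{k=1}^K w_k\,\mathbb E A_k(t),\qquad J(\pi)=\limsup_{T\to\infty}J_T(\pi),\qquad J_K^*=\inf_\pi J(\pi).\tag{2}$$

We study a sequence of networks indexed by $K$, in which $M$ may depend on $K$, and we write $n=K/M$.

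**Assumption 1.** We have $n\to\infty$. All $L_k,\lambda_k,w_k,\alpha_k$ lie between fixed positive constants. The empirical distribution of $(L_k,\lambda_k,w_k)$ converges weakly to a law $\nu$.

**Assumption 2 (non-resonance).** Either $M\to\infty$, or two independent samples $(L,\lambda,w)$ and $(L',\lambda',w')$ from $\nu$ satisfy

$$\Pr\left[\lambda\ne\lambda'\ \text{ and }\ \sqrt{\tfrac{L/(\lambda w)}{L'/(\lambda' w')}}\ \text{ is rational}\right]=0.$$

Assumption 2 holds for arbitrary sizes and weights if the reliability is common to all devices. It also holds if the law of $L/(\lambda w)$ has no atoms, and for almost every choice of weights when there are finitely many classes.

Define

$$m_k=\frac{L_k}{\lambda_k},\qquad \mu_k=1+\frac{L_k-1}{\lambda_k},\qquad \sigma_k^2=\frac{1-\lambda_k}{\lambda_k},\qquad \beta_K=\frac1K\sum_k w_k\Big(\mu_k-\frac12\Big).\tag{3}$$

We call $m_k$ the *work* of an update. The ideal period $P_k$ and the channel share $\rho_k$ of device $k$ are given by

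$$S_K=\frac1K\sum_k\sqrt{w_km_k},\qquad p_k=S_K\sqrt{\frac{m_k}{w_k}},\qquad P_k=np_k,\qquad \rho_k=\frac{m_k}{MP_k}.\tag{4}$$

They satisfy

$$\sum_k\rho_k=1,\qquad w_kp_k^2=S_K^2m_k,\qquad w_kp_k=KS_K^2\rho_k.\tag{5}$$

Put $\bar w_K=K^{-1}\sum_kw_k$. Under Assumption 1, all $p_k$ lie in a fixed interval $[p_-,p_+]\subset(0,\infty)$, and all $m_k$ are at most a constant $\bar m$. The quantities $S_K$, $\bar w_K$ and $\sum_k\rho_k\sigma_k^2$ converge to limits $S$, $\bar w$ and $\sigma^2$. The measure with mass $\rho_k$ at each $p_k$ converges weakly to a probability measure $\rho$.

## III. Characterization of the Minimum AoI

We first rewrite the AoI in terms of timing errors. Let $\chi_k(t)$ indicate that a packet of device $k$ is received in slot $t$, and define the channel noise by

$$\xi_t=\frac1M\sum_{k\text{ selected in slot }t}\Big(\frac{\chi_k(t)}{\lambda_k}-1\Big),\qquad W(t)=\sum_{1\le s\le t}\xi_s .$$

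Under every policy, $W$ is a martingale with bounded increments.

Count each received packet of device $k$ as $1/\lambda_k$ units of work. At the end of slot $t$, let

- $N_k(t)$ be the number of completed updates of device $k$;
- $MB(t)$ be the received work held in unfinished updates;
- $MR(t)$ be the discarded work plus the number of idle channel slots so far.

Counting all channel slots gives

$$t+W(t)=\frac1M\sum_km_kN_k(t)+B(t)+R(t).\tag{6}$$

Fix a horizon $T$ and put $N_k=N_k(T-1)$. Let $t_{k,1}<\dots<t_{k,N_k}$ be the completion slots before $T$, and set $t_{k,0}=0$ and $t_{k,N_k+1}=T$. The $j$-th *interval* of device $k$ has length $I_{k,j}=t_{k,j}-t_{k,j-1}$ and *timing error* $e_{k,j}=I_{k,j}-P_k$. Let $Z_{k,j}=A_k(t_{k,j}+1)$. Sums $\sum_{k,j}$ run over all $k$ and $1\le j\le N_k+1$.

**Lemma 1.** Under Assumption 1, every policy satisfies

$$J_T=\frac{nS_K^2}{2}-\frac{\bar w_K}{2}+Q+Q'+\frac{nS_K^2}{2T}\,\mathbb ER(T)+O\Big(\frac{n^2}{T}\Big),\tag{7}$$

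where

$$Q=\frac1{2KT}\,\mathbb E\sum_{k,j}w_ke_{k,j}^2,\qquad Q'=\frac1{KT}\,\mathbb E\sum_{k,j}w_kZ_{k,j-1}I_{k,j}.$$

*Proof:* The ages in an interval sum to $Z_{k,j-1}I_{k,j}+I_{k,j}(I_{k,j}-1)/2$. Moreover,

$$\sum_jI_{k,j}^2=\sum_je_{k,j}^2+2P_kT-P_k^2(N_k+1).$$

By (5), $K^{-1}\sum_kw_kP_k=nS_K^2$. By (5), (6) and $B(T)=O(n)$,

$$\frac1K\sum_kw_kP_k^2(N_k+1)=nS_K^2\big(T+W(T)-R(T)+O(n)\big).$$

Taking expectations gives (7). ∎

By (7), a good policy wastes almost no channel time. The noise in (6) must then be absorbed by moving completions. Suppose that one unit of noise advances the devices of period $np$ by $H_p(x)$ slots, $xn$ slots later. Conservation forces the average advance to be one. A device incurs a timing error only when its advance changes from one completion to the next. This motivates the following definition, in which $\|\cdot\|$ is the norm of $L^2[0,\infty)$.

**Definition 1.** A *response* is a measurable family of functions $H_p:\mathbb R\to\mathbb R$, vanishing for $x<0$, such that $\int H_p(x)\rho(dp)=1$ for almost all $x\ge0$ and

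$$\mathcal E(H)=\int\frac{\|H_p-H_p(\cdot-p)\|^2}{p^2}\,\rho(dp)<\infty.\tag{8}$$

We set $\mathcal E^*=\inf_H\mathcal E(H)$ and $D=\sigma^2S^2\mathcal E^*/2$.

A *filter bank* is a response of the following special form. The half-line $(0,\infty)$ is cut, at points that are not atoms of $\rho$, into finitely many intervals $\mathcal B_b$ of positive $\rho$-measure, called *bands*. For $p\in\mathcal B_b$ we have $H_p=H_b$, where $H_b$ is a right-continuous step function that has finitely many jumps and equals 1 for large $x$.

**Lemma 2.** The infimum of $\mathcal E$ over filter banks equals $\mathcal E^*$. Moreover,

$$\mathcal E^*=\sup_\psi\Big\{2\int_0^\infty\psi(x)\,dx-\int p^2\|\Psi_p\|^2\rho(dp)\Big\},\qquad \Psi_p(x)=\sum_{i\ge0}\psi(x+ip),\tag{9}$$

where $\psi$ ranges over $C_c^\infty(\mathbb R)$.

*Proof:* See Appendix A. ∎

We can now state the main result.

**Theorem 1.** Under Assumptions 1 and 2,

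$$J_K^*=\frac KM\cdot\frac{S_K^2}{2}+\beta_K+\frac DM+o(1).\tag{10}$$

*Proof:* The lower bound is proved in Appendix C. The upper bound follows from Theorem 2 below and Lemma 2. ∎

For $M=1$, the lower bound of [9] is $KS_K^2/2+\bar w_K/2$, which reduces to the square-root bound of [3] for single-packet updates. Theorem 1 identifies what this bound omits: the delay $K^{-1}\sum_kw_k(L_k-1)/\lambda_k$ and the noise cost $D$. The arrival rates do not appear in (10). The reason is that the scheduler can choose, among many devices that are almost due, one that has just received an update.

## IV. Low-Complexity Asymptotically Optimal Solution

### A. Timetable Construction

Fix a filter bank, and assign device $k$ to the band that contains $p_k$. Independent phases for the devices would create load fluctuations comparable to the channel noise. We avoid them by grouping devices whose periods are nearly equal.

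Round each $P_k$ up to a multiple of $n^{1/3}$. Then multiply all rounded periods by a common factor to obtain periods $\hat P_k$ with $\sum_km_k/\hat P_k=M$. This factor is $1+O(n^{-2/3})$, so $\hat P_k=P_k+O(n^{1/3})$. Devices with the same band and the same $\hat P_k$ form a *group*. There are $O(n^{2/3})$ groups.

For a group with period $\hat P$ and members $1,\dots,r$, draw an independent offset $\theta$ uniformly from $[0,\hat P)$. The *nominal times* of member $i$ are the positive elements of

$$\theta+\hat P\,\frac{m_1+\dots+m_i}{m_1+\dots+m_r}+\hat P\,\mathbb Z .$$

Each nominal time of device $k$ is an *entry* of work $m_k$. The *list* of a band consists of its entries in order of nominal time. The share of band $b$ is $\hat\rho_b=\sum_{k:\,p_k\in\mathcal B_b}m_k/(M\hat P_k)$, which tends to $\rho(\mathcal B_b)$.

### B. Algorithm Design and Performance

An entry is *opened* when the first packet of its update is received. Let $MY_b(t)$ be the total work of the entries of band $b$ opened by the end of slot $t$. Define the clock correction and the deficit of band $b$ by

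$$U_b(t)=\frac{\rho(\mathcal B_b)}{\hat\rho_b}\sum_{s\le t}H_b\Big(\frac{t-s}{n}\Big)\xi_s,\qquad d_b(t)=\hat\rho_b\big(t+U_b(t)\big)-Y_b(t).\tag{11}$$

Let $h=\lceil n^{0.01}\rceil$. Each band keeps a *pool* of $hM$ entries, initially the first $hM$ entries of its list.

**Algorithm 1** (filtered timetable policy $\pi_H$, slot $t+1$)

1. Every device with an opened, unfinished update sends its next packet. Let $f$ be the number of remaining channels.
2. Choose a band $b$ that maximizes $d_b(t)$.
3. Rank the pool of $b$. Entries whose device has an arrival in this slot come first, and ties are broken by list order.
4. The first $f$ entries attempt their first packet. Those that succeed are opened and leave the pool.
5. Refill the pool by reading on in the list. Skip an entry if its device is already in the pool or has an unfinished update. Otherwise admit it.

Appendix D shows that the algorithm is well defined for large $K$. Each $U_b$ is a combination of a fixed number of delayed values of $W$. With one heap per list, the algorithm uses $O(K)$ memory and $O(M(h+\log K))$ operations per slot on average.

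**Theorem 2.** Under Assumptions 1 and 2, every fixed filter bank $H$ satisfies

$$J(\pi_H)\le\frac KM\cdot\frac{S_K^2}{2}+\beta_K+\frac{\sigma^2S^2\mathcal E(H)}{2M}+o(1).\tag{12}$$

Consequently, $J(\pi_H)-J_K^*\to0$ if $H$ runs sufficiently slowly, as $K$ grows, through filter banks with $\mathcal E(H)\to\mathcal E^*$.

*Proof:* See Appendix D for (12). The last statement follows from Lemma 2, the lower bound in (10), and a diagonal argument. ∎

Algorithm 1 never pauses or discards a partly received update. Under our assumptions, forbidding these two actions therefore changes the optimum by $o(1)$. In particular, (10) also holds in the restricted models of [9] and [10].

## V. Examples and Analysis

The constant $D$ can be estimated in closed form up to an absolute factor. Let $\bar p=(\int p^2\rho(dp))^{1/2}$, and let $p_0$ be the smallest point of the support of $\rho$.

**Theorem 3.** Under Assumption 1, the following hold.

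(a) The optimal value satisfies

$$\max\Big\{\frac2{3\bar p},\ \frac{p_0}{\bar p^2}\Big\}\le\mathcal E^*\le\min\Big\{\frac{\sqrt2}{\bar p},\ \frac1{\int p\,\rho(dp)}\Big\}.\tag{13}$$

(b) If $\rho$ has mass $1-s^2$ at $p_0$ and mass $s^2$ at $2p_0$, where $0<s<1$, then

$$\mathcal E^*=\frac{1+3s}{(1+s)^3\,p_0}.$$

(c) Let $M=1$ and all $\alpha_k=1$. Call a policy *cyclic* if it repeats a fixed finite word of devices, each keeping the channel until its update is complete. Every sequence of cyclic policies satisfies

$$J\ge\frac{KS_K^2}{2}+\beta_K+\frac{\sigma^2\bar w}{2}-o(1).$$

Moreover, $D<\sigma^2\bar w/2$ whenever $\sigma>0$ and $\rho$ is not a point mass.

*Proof:* See Appendix E. ∎

For unit weights, a cyclic policy pays at least $\sigma^2/2$ for the noise, whatever the sizes. By (13), the optimum pays between $2/3$ and $\sqrt2$ times

$$\frac{\sigma^2}{2}\left(\frac{(\int m^{1/2}d\nu)^3}{\int m^{3/2}d\nu}\right)^{1/2},\qquad m=L/\lambda .$$

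The last factor can be arbitrarily small for suitable $\nu$. Non-uniform sizes thus help a scheduler that uses feedback, because devices with long periods can absorb noise on behalf of the others.

As a first example, let all weights be 1 and all reliabilities $1/2$. Let six sevenths of the devices have size 2 and the rest size 8. Then $s=1/2$ in Theorem 3(b), and

$$J_K^*=\frac{128}{49}\cdot\frac KM+\frac{59}{14}+\frac{80}{189M}+o(1).$$

A second example follows the non-uniform experiment of [1]. Take unit weights, reliability $0.8$, and sizes 2 and 3 in equal numbers. Then (10) and (13) give

$$J_K^*=\frac{25+10\sqrt6}{32}\cdot\frac KM+\frac{19}{8}+\frac DM+o(1),\qquad 0.109\le D\le0.124 .$$

## VI. Conclusion

We have determined the minimum AoI of a multi-packet IoT monitoring system up to a vanishing additive error, for bounded parameters, many devices per channel, and a non-resonant limiting population. In this regime, the decision that matters at constant order is how channel noise is shared among devices with different periods. Pausing and restarting are not needed. Open questions include the rate of convergence, the resonant case with bounded $M$, and update sizes that grow with $K$.

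## Appendix A: Proof of Lemma 2

Let $\mathcal H$ be the $L^2$ space of $\rho$ times Lebesgue measure on $[0,\infty)$, with its elements extended by zero to $x<0$. The formulas

$$g(p,x)=\frac{H_p(x)-H_p(x-p)}p,\qquad H_p(x)=p\sum_{i\ge0}g(p,x-ip)$$

identify families $H$ with $\mathcal E(H)<\infty$ and elements $g\in\mathcal H$. We have $\mathcal E(H)=\|g\|_{\mathcal H}^2$ and, by Fubini's theorem,

$$\langle g,p\Psi_p\rangle_{\mathcal H}=\int_0^\infty\psi(x)\int H_p(x)\rho(dp)\,dx.\tag{14}$$

Thus $H$ is a response exactly when (14) equals $\int_0^\infty\psi$ for every $\psi$.

Let $\mathcal E'$ be the supremum in (9). Expanding $\|g-p\Psi_p\|_{\mathcal H}^2\ge0$ gives $\mathcal E'\le\mathcal E(H)$ for every response. In particular, $\mathcal E'$ is finite, since the unit step $\mathbf 1_+$ is a response.

Scaling $\psi$ in (9) gives $(\int_0^\infty\psi)^2\le\mathcal E'\|p\Psi_p\|_{\mathcal H}^2$. The Riesz representation theorem therefore provides a response $H$ with $\mathcal E(H)\le\mathcal E'$. This proves (9).

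It remains to approximate this $H$ by filter banks. Put $\tilde H=H-\mathbf 1_+$. The discrete Hardy inequality, applied along each progression $x+p\mathbb N$, gives

$$\iint\frac{\tilde H_p(x)^2}{(1+x)^2}\,dx\,\rho(dp)<\infty .$$

Let $\zeta_r(x)=\min\{1,(2-x/r)^+\}$. Then $\mathbf 1_++\zeta_r\tilde H$ is a response. The increment of $\zeta_r\tilde H_p$ from $x-p$ to $x$ is

$$\zeta_r(x)\big(\tilde H_p(x)-\tilde H_p(x-p)\big)+\big(\zeta_r(x)-\zeta_r(x-p)\big)\tilde H_p(x-p).$$

As $r\to\infty$, the first term converges in $\mathcal H$ to the increment of $\tilde H_p$. The second is at most $(p/r)|\tilde H_p(x-p)|$ in absolute value and is supported in $[r,2r+p]$. It tends to zero in $\mathcal H$ by the Hardy bound.

Finally, average $\zeta_r\tilde H$ over the cells of finer and finer rectangular grids on $[p_-,p_+]\times[0,2r]$, with no cut at an atom of $\rho$. Averaging preserves the constraint and converges in $\mathcal H$, so the values of $\mathcal E$ converge. Merging bands of measure zero into their neighbors, and extending the outer bands to cover $(0,\infty)$, gives filter banks. ∎

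## Appendix B: Auxiliary Estimates

In this appendix and the next two, Assumptions 1 and 2 are in force, and each network has a horizon $T=T_K\ge K^{10}$. Positive constants $C,c$ may change from line to line but do not depend on $K$. A quantity is *negligible* if it is $O(n^{-a})$ for every $a$.

Let $\mathcal F_t$ be the history up to and including the decisions for slot $t+1$, and set

$$v_t=\mathbb E[\xi_t^2\mid\mathcal F_{t-1}]=\frac1{M^2}\sum_{k\text{ selected in slot }t}\sigma_k^2,\qquad v=\frac{\sigma^2}{M}.$$

Call a sequence of policies *regular* if, for large $K$,

$$\mathbb E\sum_{k,j}e_{k,j}^2\le n^{1.1}MT,\qquad\mathbb E\sum_{t\le T}B(t)\le CT,\qquad\mathbb ER(T)\le\frac{CT}{n}.\tag{15}$$

There are at most $2MT$ intervals, and $P_k(N_k+1)=T-\sum_je_{k,j}$. Hence the first bound in (15) alone implies

$$\mathbb E\sum_{k,j}|e_{k,j}|\le Cn^{0.55}MT,\qquad\sum_k\mathbb E\Big|N_k-\frac T{P_k}\Big|\le Cn^{-0.45}MT.\tag{16}$$

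Set $W(s)=0$ for $s\le0$. Call slot $t$ *calm* if

$$|W(s)-W(s')|\le\big(n+|s-t|+|s'-t|\big)^{0.01}|s-s'|^{1/2}\quad\text{for all integers }s,s'.$$

By Azuma's inequality and a union bound, a slot fails to be calm with negligible probability, uniformly in $t$ and in the policy.

For a function $g$ on $[0,\infty)$, write $[g](t)=\sum_{s\le t}g((t-s)/n)\xi_s$. Suppose that $g$ is supported in $[0,r]$, with $r\ge1$, and has total variation at most $\kappa$. Summation by parts gives $[g](t)=\sum_{0\le i\le rn+1}c_iW(t-i)$ with $\sum c_i=0$ and $\sum|c_i|\le2\kappa$. Therefore, for a calm slot $t$ and $|t'-t|\le n$,

$$|[g](t)|\le C\kappa(rn)^{0.51},\qquad|[g](t)-[g](t')|\le C\kappa(rn)^{0.01}|t-t'|^{1/2}.\tag{17}$$

The next lemma shows that a regular policy cannot concentrate the noisy devices in particular stretches of time. This is where non-resonance is used.

**Lemma 3.** Fix $x>0$, and let $\omega(t)=n^{-1}\max_{i\le xn}\big|\sum_{s=t+1}^{t+i}(v_s-v)\big|$. For regular policies, $T^{-1}\sum_{t<T}\mathbb E\,\omega(t)\to0$.

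*Proof:* Since $v_s,v\le C/M$, the claim is immediate if $M\to\infty$. Passing to subsequences, we may assume that $M$ is constant. Because $v_s$ is bounded, it suffices to treat $i=\lfloor xn\rfloor$ for each fixed $x$. We let $t$ be real and write $X\approx X'$ if $T^{-1}\int_0^T\mathbb E|X(t)-X'(t)|\,dt\to0$.

For bounded numbers $a_k$, let

$$X_a(t)=\frac1K\sum_ka_k\,\#\{\text{transmissions of }k\text{ in }(t,t+xn]\}-x\sum_k\rho_ka_k .$$

We must show that $X_a\approx0$ for $a_k=\sigma_k^2$. The bound on $R$ gives $X_1\approx0$.

Apply the counting behind (6) to each device. The martingale part contributes $O(n^{-1/2})$ to $X_a$ on average, and the held and discarded work contribute $O(1/n)$. Since $m_k/K=\rho_kp_k$,

$$X_a\approx\sum_k\rho_ka_ky_k,\qquad y_k(t)=p_k\big(N_k(t+xn)-N_k(t)\big)-x .$$

Fix $\ell\ge1$ and cut $[0,T]$ into windows of length $\ell n$. The last $O(n)$ slots can be ignored. Call a device *steady* in a window if all its intervals that meet the window, extended to the right by $xn$, have $|e_{k,j}|\le n^{3/4}$. The endpoints of those intervals then lie within $O(n^{3/4})$ of a progression of step $P_k$. Hence, outside a set of $t$ of measure $O(n^{3/4})$,

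$$y_k(t)=f(p_k,t/n+\theta_k),\qquad f(p,z)=p\Big(\Big\lfloor\frac{z+x}p\Big\rfloor-\Big\lfloor\frac zp\Big\rfloor\Big)-x,$$

where the phase $\theta_k$ depends on the window. The function $f(p,\cdot)$ is bounded and $p$-periodic, with mean zero.

An interval with $|e_{k,j}|>n^{3/4}$ meets at most $C|e_{k,j}|n^{-3/4}$ extended windows. By (16), the expected number of unsteady device–window pairs is $O(n^{-0.2}T)$. Also, $|y_k|$ is bounded apart from completions that end an interval shorter than $P_k/2$, and by (15) their expected number is $O(n^{-0.9}T)$. Each such pair or completion contributes $O(1)$ to $\int\sum_k\rho_k|y_k|\,dt$. Taking $\theta_k=0$ for unsteady devices, we obtain

$$X_a\approx F_a,\qquad F_a(t)=\sum_k\rho_ka_kf(p_k,t/n+\theta_k).$$

Define

$$\eta_\ell(p,p')=\sup_{\theta,\theta'}\Big|\frac1\ell\int_0^\ell f(p,z+\theta)f(p',z+\theta')\,dz\Big| .$$

This function is bounded and continuous. If $p/p'$ is irrational, the Fourier series of the two factors share no frequency. Approximating both in $L^2$ by trigonometric polynomials then shows that $\eta_\ell(p,p')\to0$ as $\ell\to\infty$.

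In $F_a^2-F_{a^2}F_1$, the pair $(k,l)$ has coefficient $\rho_k\rho_la_k(a_l-a_k)$. So the average of $F_a^2$ over a window is at most $C$ times the average of $|F_1|$, plus

$$\frac C{K^2}\sum_{k,l}|a_k-a_l|\,\eta_\ell(p_k,p_l).$$

We know that $F_1\approx0$. For $a_k=\sigma_k^2$, the displayed sum converges to an integral against $\nu\otimes\nu$. By Assumption 2 and dominated convergence, that integral tends to zero as $\ell\to\infty$. Since $X_a$ does not depend on $\ell$, we conclude that $X_a\approx0$. ∎

The second lemma shows that completions cannot be timed to coincide with large values of the filtered noise.

**Lemma 4.** Let the functions $g_k$ be supported in a fixed interval $[0,r]$ and have uniformly bounded variation. For regular policies,

$$\mathbb E\sum_{k,j}[g_k](t_{k,j})^2\le vT\sum_k\frac{\|g_k\|^2}{p_k}+o(KT).$$

*Proof:* Fix an integer $\ell$ with $\ell p_->r+1$, and put $\Delta_k=\lfloor\ell P_k\rfloor$. We always have $|[g_k]|\le Cn$, so slots that are not calm contribute $o(KT)$.

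By (15), the expected number of pairs $(k,j)$ with $j\le\ell$ or $|t_{k,j}-t_{k,j-\ell}-\Delta_k|>n^{3/4}$ is $O(n^{-0.4}MT)$. At a calm slot, each contributes $O(n^{1.02})$ by (17). For the remaining pairs, (17) gives

$$[g_k](t_{k,j})^2\le[g_k](t_{k,j-\ell}+\Delta_k)^2+O(n^{0.9}).$$

Up to $o(KT)$, the quantity in the lemma is thus at most

$$\sum_k\sum_{t<T}\mathbb E\Big[\mathbf 1\{k\text{ completes in slot }t\}\,[g_k](t+\Delta_k)^2\Big].$$

The indicator is $\mathcal F_t$-measurable, and $[g_k](t+\Delta_k)$ involves only $\xi_s$ with $s>t$. By orthogonality of martingale increments, the square can be replaced by

$$\sum_{t<s\le t+\Delta_k}v_s\,g_k\Big(\frac{t+\Delta_k-s}{n}\Big)^2\le nv\|g_k\|^2+C+Cn\,\omega(t).$$

The inequality follows by summation by parts, with $x=\ell p_+$ in the definition of $\omega$. At most $M$ devices complete in a slot, so Lemma 3 and (16) finish the proof. ∎

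## Appendix C: Proof of the Lower Bound in Theorem 1

It suffices to consider a subsequence of networks and policies with $J\le nS_K^2/2+C$, along which $M$ is constant or tends to infinity. Choose $T\ge K^{10}$ with $J_T\le J+1/K$. Since $Q$, $Q'$ and $R$ are nonnegative, Lemma 1 gives

$$\mathbb E\sum_{k,j}e_{k,j}^2\le CKT,\qquad\mathbb E\sum_{k,j}Z_{k,j-1}I_{k,j}\le CKT,\qquad\mathbb ER(T)\le\frac{CT}n.\tag{18}$$

In particular, (16) holds, and the expected number of restarts that discard a packet is $O(MT/n)$.

*Step 1: transmission delay.* Read the outcomes of each device's transmissions from an i.i.d. sequence. Whenever a first packet is received, let $\hat Z$ be one plus the number of further terms of that sequence needed for $L_k-1$ more successes. Given the past, $\hat Z$ has mean $\mu_k$ and bounded variance. If the update is completed, its $Z_{k,j}$ is at least $\hat Z$.

Fix $a\ge1$. The conditional mean of $\min\{\hat Z,a\}$ is at least $\mu_k-C/a$. All but one of the updates that a device begins before $T$ are completed or discarded. Therefore

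$$\mathbb E\sum_{j=1}^{N_k}\min\{Z_{k,j},a\}\ge\Big(\mu_k-\frac Ca\Big)\mathbb EN_k-a\big(1+\mathbb E\#\{\text{discarded updates of }k\}\big).$$

Now use $Z_{k,j}I_{k,j+1}\ge P_k\min\{Z_{k,j},a\}-a|e_{k,j+1}|$ and (16). Letting $K\to\infty$ and then $a\to\infty$ gives

$$Q'-\bar w_K/2\ge\beta_K-o(1).\tag{19}$$

If $M\to\infty$, then (7), (19) and $Q\ge0$ complete the proof. From now on, $M$ is constant.

*Step 2: paused updates hold little work.* Call interval $j$ of device $k$ *exceptional* if it is the last one, if a packet is discarded in it, or if $I_{k,j+1}<P_k/2$. By (18), the expected number of exceptional intervals is $O(T/n)$. Their expected total length is $O(T)$, by $I_{k,j}\le Cn+|e_{k,j}|$ and the Cauchy–Schwarz inequality.

In any other interval, the device holds unfinished work for at most $Z_{k,j}\le2Z_{k,j}I_{k,j+1}/P_k$ slots. By (18), these durations also have expected sum $O(T)$. Thus $\mathbb E\sum_{t\le T}B(t)\le CT$, and the policies are regular.

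*Step 3: correlating conservation with the noise.* Fix $\psi$ as in (9). Choose $\varphi\in C_c^\infty(\mathbb R)$ with $\varphi(x)=\int_x^\infty\psi$ for $x\ge0$, and let

$$\Gamma_k(x)=\sum_{i\ge0}\varphi(x+ip_k).$$

The functions $\Gamma_k$ and their first three derivatives are uniformly bounded on $\mathbb R$, and they vanish for $x\ge r$, for some fixed $r\ge1$. On $[0,\infty)$ we have $\Gamma_k'=-\Psi_{p_k}$.

Fix a slot $s\le T$ and a device $k$. Put $x_j=(t_{k,j}-s)/n$, and let $j_0$ be the last index with $t_{k,j_0}<s$. Since $\varphi(x)=\Gamma_k(x)-\Gamma_k(x+p_k)$ and $x_{j-1}+p_k=x_j-e_{k,j}/n$, rearranging gives

$$\sum_{j:\,s\le t_{k,j}<T}\varphi(x_j)=\sum_{j:\,t_{k,j}\ge s}\Big(\Gamma_k(x_j)-\Gamma_k\Big(x_j-\frac{e_{k,j}}n\Big)\Big)+\Gamma_k(x_{j_0}+p_k)-\Gamma_k\Big(\frac{T-s}n\Big).\tag{20}$$

The last two terms are $\mathcal F_{s-1}$-measurable.

Multiply the increment of (6) in slot $t$ by $\varphi((t-s)/n)$ and sum over $s\le t<T$. Use (20) for the completions, and sum the $B$ term by parts. Then multiply by $\xi_s$, take expectations, and sum over $s$. All $\mathcal F_{s-1}$-measurable terms vanish, as do the products $\xi_s\xi_t$ with $t>s$. What remains is

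$$\begin{aligned}\varphi(0)\,\mathbb E\sum_{s<T}v_s={}&\frac1M\,\mathbb E\sum_{k,j}m_k\Big(\frac{e_{k,j}}n[\Gamma_k'](t_{k,j})+[\gamma_{k,e_{k,j}}](t_{k,j})\Big)\\&+\mathbb E\sum_{t<T}\Big(\big(R(t)-R(t-1)\big)[\varphi](t)+B(t)\,[\varphi-\varphi(\cdot+1/n)](t)\Big)+O(n^2).\end{aligned}$$

Here $\gamma_{k,y}(x)=\Gamma_k(x)-\Gamma_k(x-y/n)-(y/n)\Gamma_k'(x)$, and the $O(n^2)$ is the boundary term containing $B(T-1)$.

We now bound the error terms. On $[0,\infty)$, the function $\gamma_{k,y}$ is supported in $[0,r+|y|/n]$. Its variation is $O(y^2/n^2)$ if $|y|\le n$, and $O(|y|/n)$ otherwise. In both cases, (17) gives

$$|[\gamma_{k,y}](t)|\le Cy^2n^{-1.49}\quad\text{at calm slots.}$$

At calm slots, the factors multiplying the increment of $R$ and $B(t)$ are $O(n^{0.51})$ and $O(n^{-0.49})$, respectively. By (18) and Step 2, all three error terms total $O(n^{-0.49}T)$ over calm slots.

At the other slots, we use $|[\gamma_{k,y}]|\le C(n+|y|)$ and deterministic polynomial bounds on the remaining error terms. By (18) and the Cauchy–Schwarz inequality, these slots contribute $o(T)$.

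Lemma 3 gives $\mathbb E\sum_{s<T}v_s=vT+o(T)$. We conclude that

$$\frac1{KT}\,\mathbb E\sum_{k,j}m_k\,e_{k,j}\,[\Gamma_k'](t_{k,j})=v\varphi(0)+o(1).\tag{21}$$

*Step 4: completing the square.* Apply $e^2\ge2eu-u^2$ with $e=e_{k,j}$ and $u=p_k^2[\Gamma_k'](t_{k,j})$. By (5), (21) and Lemma 4,

$$Q\ge\frac{vS_K^2}{2}\Big(2\varphi(0)-\sum_k\rho_kp_k^2\|\Psi_{p_k}\|^2\Big)-o(1).$$

The bracket converges to the expression in (9), because $\|\Psi_p\|$ is continuous in $p$. Taking the supremum over $\psi$ gives $\liminf Q\ge D/M$. With (7) and (19), this proves the lower bound. ∎

## Appendix D: Proof of Theorem 2

We prove (12) with $J_T$ in place of $J$, for arbitrary horizons $T\ge K^{10}$. This implies (12). The policy never idles or discards, so $R=0$ and $B\le\bar m$. An opened update is transmitted in $\hat Z$ slots, where $\hat Z$, given the past, has mean $\mu_k$ and an exponential tail.

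*Step 1: the timetable.* Let $MV_b(\tau)$ be the work of the entries of band $b$ with nominal time at most $\tau$. Each group contributes to $M(V_b(\tau)-\hat\rho_b\tau)$ an independent term of mean zero and absolute value at most $\bar m$. This has two consequences.

First, the total deviation is always $O(n^{2/3})$. Hence, for some $c_0>0$ and large $K$, any $\lfloor c_0K\rfloor$ consecutive entries of a list belong to distinct devices, and any $\lceil K/c_0\rceil$ consecutive entries include every device of the band.

Second, call an entry with nominal time $\tau$ *balanced* if $|V_b(\tau)-\hat\rho_b\tau|\le n^{0.34}$. Conditioning on the offset of its own group and applying Hoeffding's inequality shows that a given entry is unbalanced with negligible probability.

Among $\lfloor c_0K\rfloor$ consecutive entries, a skipped one belongs to a device that was already in the pool or transmitting when the first of them was read. So at most $(h+1)M$ of them are skipped. It follows that at least $i/2-(h+1)M$ of any $i$ consecutive entries are admitted. In particular, the algorithm is well defined, and by time $T$ it reads only the first $O(T/n)$ entries of each device.

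*Step 2: the deficits.* We have $\sum_b\hat\rho_bU_b=W$, so (6) gives $-\bar m\le\sum_bd_b(t)\le0$. The largest deficit is thus at least $-\bar m$.

Let $s+1\le t$ be the last slot in which band $b$ was chosen, with $s=0$ if there is none. Then $d_b(s)\ge-\bar m$ and $Y_b(t)\le Y_b(s)+\bar m$. Therefore

$$-d_b(t)\le2\bar m+\max_{s\le t}\big(U_b(s)-U_b(t)-(t-s)\big).$$

Each $U_b$ is a bounded combination of boundedly many delayed copies of $W$. By Azuma's inequality and a union bound over $s$, the maximum has an exponential tail. Since the deficits have a nonpositive sum, we obtain, uniformly in $t$,

$$\Pr\big[|d_b(t)|>z\big]\le Ce^{-cz},\qquad\Pr\big[Y_b(t+z)-Y_b(t)<\hat\rho_bz/2\big]\le Ce^{-cz}.\tag{22}$$

*Step 3: waiting in the pool.* Consider an entry in a pool. Give it the potential $e^{i/M}$ while it is $i$-th in list order within the pool, and zero once it is opened. The potential never increases.

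Suppose that its band makes $f\le M$ first-packet attempts in a slot. With probability at least $c$, the entry's device has an arrival. In that case, either the entry itself is attempted, or $f$ entries ahead of it are. Each attempt succeeds with probability at least $c$. The expected potential therefore shrinks by a factor $e^{-cf/M}$. Starting from any time at which the entry is in the pool, the resulting supermartingale gives

$$\Pr[\text{the entry is still in the pool after }zM\text{ attempts of its band}]\le e^{h-cz}.\tag{23}$$

Define the *lag* of an admitted entry as $1/M$ times the number of later entries of its list read by the end of its completion slot. Apart from the initial filling, admissions replace openings, and at most $M$ entries are opened per slot. By Step 1, (23) and the tail of $\hat Z$,

$$\Pr[\text{lag}>z\mid\text{history at admission}]\le Ce^{Ch-cz}.\tag{24}$$

An entry of lag $z$ causes at most $Cz/n$ later entries of its device to be skipped, and none if $z<cn$. The expected number of skips per admitted entry is thus negligible.

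*Step 4: a crude bound on the intervals.* Take $z\ge C_1n$, with $C_1$ large, and split $(t,t+z]$ into thirds. Except with probability $Ce^{-cz}$, the following three events occur.

- An entry of device $k$ is read in the first third, by (22) and Step 1. The device is then in the pool or transmitting.
- Its update is opened by the end of the second third, by (22) and (23).
- That update is completed by time $t+z$.

The time from any $t$ to the next completion of device $k$ therefore has third moment $O(n^3)$. Summing over $t$ and $k$ gives

$$\mathbb E\sum_{k,j}\big(I_{k,j}^4+e_{k,j}^4\big)\le Cn^4MT.\tag{25}$$

*Step 5: the timing errors.* Call slot $a$ *good* if it is calm and if, during the slots in $[a,a+2p_+n]$, all deficits are at most $n^{0.01}$ in absolute value and at most $M$ entries are skipped. Call an update *good* if it is opened in a good slot, its entry is balanced, and both its lag and its $\hat Z$ are at most $n^{0.02}$.

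By Steps 1–3 and Markov's inequality, the expected number of updates opened by time $T$ that are not good is a negligible multiple of $MT$. Consider the intervals adjacent to such updates, together with the first and last interval of each device. By (25) and the Cauchy–Schwarz inequality, they contribute $o(MT)$ to $\mathbb E\sum e_{k,j}^2$.

Now take an interval between two good updates of a device $k$ in band $b$, opened in slots $a<a'$. The first update causes no skip, so the two nominal times are $\tau$ and $\tau+\hat P_k$. Let $M\bar Y_b(s)$ be the work of all entries of the list read by the end of slot $s$. Balance and the lag bounds give

$$\bar Y_b(a')-\bar Y_b(a)=\hat\rho_bP_k+O(n^{0.34}).$$

The difference $\bar Y_b-Y_b$ accounts for the pool and the skipped entries. Since $a$ is good, for $a\le s\le a+2p_+n$ we have

$$\bar Y_b(s)-\bar Y_b(a)=\hat\rho_b\big(s-a+U_b(s)-U_b(a)\big)+O(n^{0.01}).$$

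Calmness gives $|U_b(s)-U_b(s')|\le Cn^{0.01}|s-s'|^{1/2}$ for $s,s'$ within $O(n)$ of $a$. As $\bar Y_b$ is nondecreasing, the two displays first show that $a'\le a+2p_+n$. They then give

$$a'-a-P_k=-\big(U_b(a')-U_b(a)\big)+O(n^{0.34})=O(n^{0.51}).$$

The endpoints $t_{k,j-1}$ and $t_{k,j}$ are within $n^{0.02}$ of $a$ and $a'$. Replacing $a'$ by $t_{k,j}$ and $a$ by $t_{k,j}-\lceil P_k\rceil$ in the arguments of $U_b$ costs $O(n^{0.27})$. Hence $e_{k,j}=O(n^{0.51})$ and

$$e_{k,j}=-[g_k](t_{k,j})+O(n^{0.34}),\qquad g_k(x)=\frac{\rho(\mathcal B_b)}{\hat\rho_b}\Big(H_b(x)-H_b\Big(x-\frac{\lceil P_k\rceil}n\Big)\Big).\tag{26}$$

The bound $e_{k,j}=O(n^{0.51})$ shows that the policy is regular. By (26), Lemma 4 and (5),

$$Q\le\frac{vS_K^2}{2}\sum_k\rho_k\frac{\|g_k\|^2}{p_k^2}+o(1)=\frac{\sigma^2S^2\mathcal E(H)}{2M}+o(1).$$

The last equality holds because the integrand in (8) is bounded and is continuous away from the band endpoints, which are not atoms of $\rho$.

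*Step 6: the delay term.* For $1\le j\le N_k$, the age $Z_{k,j}$ equals $\hat Z$ plus the time the update spent in the buffer before it was opened. This buffer time is zero unless fewer than $M$ of the $hM$ pool devices had an arrival in the opening slot, an event of probability at most $e^{-ch}$.

Buffer ages have geometric tails. Summing over all slots and devices and applying the Cauchy–Schwarz inequality, the expected sum of squared buffer times is a negligible multiple of $MT$. By (25), buffer times contribute $o(1)$ to $Q'$.

For the rest of $Q'$, write $I_{k,j}=P_k+e_{k,j}$. The part with $e_{k,j}$ is $o(1)$ by (15) and the Cauchy–Schwarz inequality. By Wald's identity, the values $\hat Z$ of the completed updates of device $k$ have expected sum at most $\mu_k(\mathbb EN_k+1)$. Then (16) gives $Q'-\bar w_K/2\le\beta_K+o(1)$. Substituting into (7) proves (12). ∎

## Appendix E: Proof of Theorem 3

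*(a)* For a filter bank, (14) remains valid for bounded $\psi$ with exponential decay. The Cauchy–Schwarz inequality and Lemma 2 then give

$$\mathcal E^*\ge\frac{(\int_0^\infty\psi)^2}{\int p^2\|\Psi_p\|^2\rho(dp)}.$$

The indicator of $[0,p_0)$ yields the bound $p_0/\bar p^2$.

Next take $\psi(x)=e^{-x/\bar p}$, and put $z=p/\bar p$. Then $p^2\|\Psi_p\|^2=\frac12\bar p^3\big(z/(1-e^{-z})\big)^2$. We have $z/(1-e^{-z})=z/2+u$, where $u=(z/2)\coth(z/2)$ satisfies $u^2\le1+z^2/4$. Hence

$$\Big(\frac z{1-e^{-z}}\Big)^2\le1+z+z^2 .$$

The right side has $\rho$-mean at most 3, which yields the bound $2/(3\bar p)$.

For the upper bounds, the response $H_p(x)=p/\int p\,d\rho$ on $x\ge0$ has $\mathcal E(H)=1/\int p\,d\rho$. For the response $H_p(x)=1-(1-p^2/\bar p^2)e^{-x/r}$ on $x\ge0$, direct integration gives

$$\|H_p-H_p(\cdot-p)\|^2=p+r(1-e^{-p/r})\Big(\frac{p^4}{\bar p^4}-1\Big)\le\frac{p^2}{2r}+\frac{rp^4}{\bar p^4}.$$

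So $\mathcal E(H)\le1/(2r)+r/\bar p^2$, which equals $\sqrt2/\bar p$ at $r=\bar p/\sqrt2$.

*(b)* By scaling, assume $p_0=1$. The problem separates over the residues $x\in[0,1)$, and every residue gives the same discrete problem. Put

$$\delta_i=(1-s^2)\big(H_1(x+i)-H_1(x+i-1)\big),\qquad a=\frac1{1-s^2},\qquad a'=\frac1{4s^2}.$$

After eliminating $H_2$ through the constraint, we must minimize

$$a\sum_{i\ge0}\delta_i^2+a'\Big((1-\delta_0)^2+(1-\delta_0-\delta_1)^2+\sum_{i\ge2}(\delta_i+\delta_{i-1})^2\Big).$$

By homogeneity, the infimum of the terms involving $\delta_1,\delta_2,\dots$ is $q(1-\delta_0)^2$ for some $q>0$. One step of dynamic programming gives $1/q=1/a'+1/(a+q)$, whose positive root is $q=1/(2s(1+s))$. Minimizing over $\delta_0$ gives

$$\frac1{\mathcal E^*}=\frac1a+\frac1{a'+q}=\frac{(1+s)^3}{1+3s}.$$

*(c)* We may assume that $J\le KS_K^2/2+C$, so every device occurs in the word. For sufficiently large horizons, (16) and (19) hold, since their proofs do not use Assumption 2.

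The service times are independent, and those of device $k$ have mean $m_k$ and variance $m_k\sigma_k^2$. The intervals of one device that end in a given round together cover each position of the word exactly once. Their expected squared errors therefore sum to at least the variance of the length of a round. By the law of large numbers and Fatou's lemma,

$$\liminf_{T\to\infty}Q\ge\frac{\bar w_K}{2}\lim_{T\to\infty}\sum_k\sigma_k^2m_k\frac{\mathbb EN_k}{T}=\frac{\sigma^2\bar w}{2}+o(1),$$

where the equality uses (16). With (7) and (19), this proves the lower bound for cyclic policies.

Finally, (5) gives $\bar w=S^2\int p^{-1}\rho(dp)$. If $\rho$ is not a point mass, then (13) and Jensen's inequality give

$$\mathcal E^*\le\frac1{\int p\,\rho(dp)}<\int p^{-1}\rho(dp).$$

Hence $D<\sigma^2\bar w/2$ when $\sigma>0$. ∎
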